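# Sharp Bounds on the Efficiency Gain from Non-binary Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

An average treatment effect can be estimated more precisely from a non-binary instrument than from a coarse recoding of it. We determine how large this gain can be in the homogeneity model of Dong et al. (2025). The gain is the ratio of two semiparametric efficiency bounds: that of the best $k$-level recoding, which may depend on the covariates and the true law, and that of the full instrument. For an instrument with $J>k$ levels, its supremum is exactly $(J-2)/(k-2)$, which is infinite for binary recodings. For a general instrument, suppose that in every covariate stratum the treatment propensity has variance at least $1/T$ and the residual variance changes by a factor of at most $\Lambda$. As $T\Lambda\to\infty$ with $T\ge16$, the supremum is asymptotic to $\ell\coth\ell$, uniformly in $k$. Here $\ell=\frac12\log T+\Lambda/4$ for $k=2$, and $\ell=\log T/(2k-2)+\log\Lambda/(k-2)$ for $k\ge3$. A third level thus reduces the worst-case cost of heteroskedasticity from linear to logarithmic. Under conditional homoskedasticity, we find the exact largest gain over binary recodings at every instrument strength. We also construct designs in which the full instrument permits root-$n$ estimation but no recoding with a fixed number of levels does so uniformly.

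## 1 Introduction

Does being overweight raise mortality among lung cancer patients? Dong et al. (2025) address this question using a polygenic risk score as an instrument. With the full score, their 95% confidence interval for the risk difference is $(0.182,0.419)$. After a split at the median, it is $(-2.667,2.784)$, about 23 times as long. The contrast raises the question of how much precision the additional values of an instrument can supply.

For a binary instrument, Wang and Tchetgen Tchetgen (2018) identify the average treatment effect under a homogeneity condition and derive its efficiency bound. Dong et al. (2025) extend both results to categorical and continuous instruments, and show by simulation that dichotomization increases variability. Chen et al. (2025) show that a discretized additive instrument remains valid, but advise against discretizing for similar reasons. To our knowledge, the largest possible loss has not been determined.

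Grouping has a long history in regression. Wald (1940) fitted a line from two groups and Bartlett (1949) from three. Cox (1957) and Gelman and Park (2009) calculate efficiencies for particular distributions of the regressor. Abelson and Tukey (1963) give worst-case results for ordered contrasts, and Bath and VandeLinde (1982) for quantizers under a moment constraint. The closest work is by Bhatt et al. (2021) and Pensia et al. (2024). For mutual information with a binary variable and for a class of $f$-divergences, they show that $k$ levels retain a fraction of order $\min\{1,k/\log(1/\beta)\}$ of a small amount of information $\beta$. Those bounds are tight up to constant factors.

The instrumental variable problem has an additional difficulty. A generalized Wald ratio uses a weight that must have mean zero under the law of the instrument. Its precision, however, is measured under that law reweighted by the residual variance. Under heteroskedasticity the two measures differ, and recentering a well-quantized weight can destroy its precision. In particular, a nontrivial two-valued weight with mean zero vanishes nowhere, so it cannot ignore noisy observations.

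We solve this constrained problem with sharp constants. Theorem 1 is exact for categorical instruments under arbitrary heteroskedasticity. Theorem 2 is exact for binary recodings of any instrument under conditional homoskedasticity. Theorem 3 is asymptotically exact for any number of levels, given bounds on instrument strength and heteroskedasticity. Each result is a lower bound on the efficiency bound of Dong et al. (2025) in terms of that for a recoded instrument, with matching examples that satisfy all their causal assumptions. Theorem 4 shows that recoding can also change the rate of convergence.

## 2 Preliminaries

### 2.1 Framework and Notation

We observe $n$ independent copies of $O=(Y,D,Z,X)$, with outcome $Y$, binary treatment $D$, real-valued instrument $Z$ and covariates $X$. Let $U$ be an unmeasured confounder and $Y(d)$ a potential outcome, with $Y=Y(D)$. The causal model of Dong et al. (2025) has five assumptions:

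- **A1.** $Z$ and $D$ are dependent given $X$.
- **A2.** $Z\perp U\mid X$.
- **A3.** $Z\perp Y\mid(D,X,U)$.
- **A4.** $Y(d)\perp(Z,D)\mid(X,U)$.
- **A5.** For every $z$, the variables $E[D\mid Z=z,X,U]-E[D\mid X,U]$ and $E[Y(1)-Y(0)\mid X,U]$ are uncorrelated given $X$.

Let $\delta(X)=E[Y(1)-Y(0)\mid X]$ and $\Delta=E[\delta(X)]$. The assumptions imply
$$E[\mathcal E\mid Z,X]=0,\qquad \mathcal E=Y-E[Y\mid X]-\delta(X)\{D-E[D\mid X]\}.\tag{1}$$
Define $\mu^D(Z,X)=E[D\mid Z,X]$, $\sigma^2(Z,X)=E[\mathcal E^2\mid Z,X]$ and $\tau(X)=1/\mathrm{Var}\{\mu^D(Z,X)\mid X\}$. Since $D$ is binary, $\tau\ge4$. Let
$$I(X)=\min_c E\left[\frac{\{\mu^D(Z,X)-c\}^2}{\sigma^2(Z,X)}\,\Big|\,X\right],$$
with minimizer $c_0(X)$.

By Theorem 2(3) of Dong et al. (2025), the efficient influence function of $\Delta$ in model (1) is $(\mu^D-c_0)\mathcal E/(\sigma^2I)+\delta-\Delta$. Its variance is the efficiency bound
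$$V_{\rm eff}=\mathrm{Var}\{\delta(X)\}+E[1/I(X)].\tag{2}$$

Let $\mathcal P$ be the set of laws satisfying (1) and $V_{\rm eff}<\infty$ such that, for almost every $x$, $\tau(x)<\infty$ and $\sigma^2(\cdot,x)$ is bounded away from zero and infinity. A law is *conditionally homoskedastic* if $\sigma^2(z,x)$ does not depend on $z$.

### 2.2 Efficiency Bounds with Recoded Instruments

A *$k$-level recoding* is a variable $B=b(Z,X,W)\in\{1,\dots,k\}$. Here $W$ is an independent uniform variable, which allows ties to be broken at random. Equation (1) continues to hold with $B$ in place of $Z$. Let $V_k$ be the infimum of the resulting bounds (2) over all $k$-level recodings, with $1/0=\infty$. We study the gain $V_k/V_{\rm eff}$.

Most calculations take place within a stratum $X=x$. There we suppress the conditioning and write $m=\mu^D(Z,x)$, $s=\sigma^2(Z,x)$ and $E[f;S]=E[f1_S]$. We also set
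$$\nu(S)=E[s;S],\qquad \langle f,g\rangle=E[sfg],\qquad\|f\|^2=\langle f,f\rangle,\qquad\gamma_c=(m-c)/s.$$
Thus $I=\min_c\|\gamma_c\|^2$, $c_0\in[0,1]$ and $E\gamma_{c_0}=0$. The information of a recoding is
$$I_B=\min_c\sum_b\frac{E[m-c;B=b]^2}{\nu(B=b)},\tag{3}$$
where the sum is over cells of positive probability.

If $Ef=0$, then $2E[fm]-\|f\|^2=\|\gamma_c\|^2-\|\gamma_c-f\|^2$ for every $c$. Hence $I$ is the maximum of the left side over mean-zero $f$. Likewise, $I_B$ is its maximum over mean-zero functions of $B$. It follows that, for every $c$,
$$I_k:=\sup_BI_B=\sup\{\|\gamma_c\|^2-\|\gamma_c-f\|^2:\ f\text{ takes at most }k\text{ values},\ Ef=0\}.\tag{4}$$
Supplementary Material S.1 verifies that $V_k=\mathrm{Var}\{\delta(X)\}+E[1/I_k(X)]$. Therefore a bound $I\le CI_k$ in every stratum gives $V_k\le CV_{\rm eff}$.

## 3 Efficiency Gain with Categorical Instruments

We begin with instruments that have finitely many levels, such as a genotype. No quantitative bound on instrument strength or heteroskedasticity is needed.

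**Theorem 1.** *Let $2\le k<J$, and consider the laws in $\mathcal P$ whose instrument has at most $J$ levels.*

1. *Over all such laws,*
$$\sup\frac{V_k}{V_{\rm eff}}=\frac{J-2}{k-2},$$
*where the right side is infinite if $k=2$.*
2. *Over those that are conditionally homoskedastic, the supremum is $(J-1)/(k-1)$.*

*The finite upper bounds are achieved by merging two levels at a time, without randomization. Both suprema are approached by laws satisfying A1–A5.*

In the worst case, heteroskedasticity uses up exactly one level. For a genotype with three levels, the best dichotomization at most doubles the variance under conditional homoskedasticity, but it can lose an arbitrarily large factor otherwise. Reducing four levels to three need never more than double the variance.

**Remark 1.** The upper bound in Statement (2) also follows from the known convexity in $k$ of the one-dimensional $k$-means cost (see Wu, 1991; Aggarwal et al., 1994). Statement (1) is the new part.

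## 4 Efficiency Gain with General Instruments

The bounds in Theorem 1 diverge with $J$. For a continuous instrument, the gain is instead limited by the fact that the propensity lies in $[0,1]$.

### 4.1 An Exact Bound under Conditional Homoskedasticity

Let $R^2(X)=\mathrm{Var}\{\mu^D(Z,X)\mid X\}/\mathrm{Var}(D\mid X)$. For $0<r\le1$, let $\kappa(r)$ be the unique solution $\kappa\ge1$ of
$$\kappa-\tfrac12\log\kappa=1+\log(1/r).$$

**Theorem 2.** *If a law in $\mathcal P$ is conditionally homoskedastic and $R(X)\ge r$ almost surely, then $V_2\le\kappa(r)V_{\rm eff}$. For every $r\in(0,1]$ and every treatment prevalence in $(0,1)$, equality holds at a law with $R=r$ that satisfies A1–A5 and has a binary outcome.*

The central part of the extremal first stage is a shifted multiple of the derivative of $\sqrt{u(1-u)}$, where $u$ is the quantile of the instrument. The same curve generates the maximin contrast of Abelson and Tukey (1963).

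### 4.2 A Sharp Asymptotic Bound under Heteroskedasticity

Let $\Pi_k(T,\Lambda)$ be the supremum of $V_k/V_{\rm eff}$ over laws in $\mathcal P$ such that, almost surely,
$$\tau(X)\le T,\qquad \sup_z\sigma^2(z,X)\le\Lambda\inf_z\sigma^2(z,X).$$
The first restriction is part of Condition D1 of Dong et al. (2025). Define $\lambda(\ell)=(\tanh\ell)/\ell$ and
$$\ell_k=\frac{\log T}{2(k-1)}+\begin{cases}\Lambda/4,&k=2,\\[2pt] \dfrac{\log\Lambda}{k-2},&k\ge3.\end{cases}$$

**Theorem 3.** *Let $T\ge16$ and $\Lambda\ge1$.*

1. *For $k\ge3$ and $0<\epsilon<1$,*
$$\frac1{\Pi_k(T,\Lambda)}\ge\lambda\left(\frac{\log(\Lambda\sqrt T/\epsilon^2)}{k-2}\right)-5\epsilon.$$
2. *As $T\Lambda\to\infty$, uniformly in $k\ge2$,*
$$\Pi_k(T,\Lambda)=\{1+o(1)\}\,\ell_k\coth\ell_k.$$
*This remains true if the supremum is restricted to laws that satisfy A1–A5, have no covariates and have $Y\in\{-1,0,1\}$.*

For fixed $k$, the largest gain is asymptotic to $\ell_k$, so the contributions of instrument weakness and heteroskedasticity add. Uniformity in $k$ also determines how many levels are needed to guarantee $V_k\le CV_{\rm eff}$ for a fixed $C>1$. That number is asymptotic to $\log(\Lambda\sqrt T)/\ell$, where $\ell\coth\ell=C$. For $C=1.1$, it is about $1.8\log(\Lambda\sqrt T)$.

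The main obstacle in the proof is the constraint $Ef=0$ in (4). The following lemma shows that one additional level always pays for it.

**Lemma 1.** *In each stratum and for each $k\ge2$, there is $c\in[0,1]$ such that*
$$I_k\ge\|\gamma_c\|^2-\|\gamma_c-f\|^2$$
*for every $f$ with at most $k-1$ values, whether or not $Ef=0$.*

To prove it, we find a value of $c$ with two optimal quantizers whose means have opposite signs. We then join them by a path of quantizers that use one extra level and never exceed the optimal distortion. Some quantizer on this path has mean zero.

**Remark 2.** The estimator recommended by Dong et al. (2025) uses the weight $\xi=m-Em$. Its asymptotic variance $V_{\rm loc}$ is (2) with $1/I$ replaced by $\tau^2E[s\xi^2]$. Since $I\le E[\xi^2/s]$, the Kantorovich inequality gives
$$V_{\rm loc}/V_{\rm eff}\le(\Lambda+1)^2/(4\Lambda),$$
as for least squares (Bloomfield and Watson, 1975). Equality holds without covariates when $\xi\in\{\pm d\}$ and $s\in\{s_0,s_0/\Lambda\}$ are independent and uniform. Merging the two noisy levels of this example gives $V_{\rm loc}/V_3\ge(\Lambda+1)/4$. Thus, for fixed $T$ and large $\Lambda$, that estimator has the same worst-case loss as the best dichotomization, about $\Lambda/4$. The best three-level recoding loses at most about $\log\Lambda$.

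### 4.3 Consequences for Root-$n$ Estimation

When $\tau(X)$ is unbounded, the logarithmic factor can affect the rate. The next lower bound also covers *sequential* recodings. In these, $B_i\in\{1,\dots,k\}$ may depend on $O_i$, on the earlier records $(Y_j,D_j,B_j,X_j)$ and on independent randomness.

**Theorem 4.**

1. *If a law in $\mathcal P$ has bounded $\sigma^2$ and $E[\tau\log\tau]<\infty$, then $V_2<\infty$.*
2. *Let $G$ be any distribution on $[4,\infty)$ with $\int x\,dG<\infty$ and $\int x\log x\,dG=\infty$. There is a law of $(D,Z,X)$ with $\tau(X)\sim G$ and the following property. Let $\mathcal Q$ be the set of models that satisfy A1–A5 and have this marginal law and a binary outcome. An estimator using $Z$ satisfies $\sup_{\mathcal Q}nE(\widehat\Delta-\Delta)^2\le E\tau$ for all $n$. For every fixed $k$, however,*
$$\inf\,\sup_{\mathcal Q}\,nE(\widehat\Delta-\Delta)^2\to\infty,$$
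*where the infimum is over sequential $k$-level recodings and estimators based on $(Y_i,D_i,B_i,X_i)_{i\le n}$.*

## 5 Application: the Lung Cancer Analysis

Dong et al. (2025) report a first-stage $F$-statistic of 29.99 with 1282 patients, corresponding to a partial $R^2$ of about 0.023. Suppose, for illustration, that $R^2(X)\ge0.023$ in every stratum and that conditional homoskedasticity holds. Theorem 2 then gives $V_2\le3.52\,V_{\rm eff}$, whatever the distribution of the score and the shape of the first stage.

The best dichotomization therefore lengthens an efficient asymptotic interval by a factor of at most 1.88. Under these conditions, the reported factor of 23 cannot be an unavoidable cost of a binary instrument. The remainder must come from the choice of the median as cut point or from the finite-sample behavior of the estimators.

## 6 Discussion

We have found the largest efficiency gain that a non-binary instrument can offer over its best recoding. Instrument weakness contributes a logarithmic factor. Heteroskedasticity contributes a linear factor against two levels and a logarithmic factor against three or more.

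Theorems 1–3 compare efficiency bounds, and the best recoding depends on the true law. We do not claim that it can be learned without further conditions, and a prespecified cut may lose more. The heteroskedastic examples use a three-valued outcome and do not impose monotonicity, so smaller constants may hold for binary outcomes or in the absence of defiers.

## Supplementary Material

### S.1 Details of Results in Section 2

*Selection over strata.* The partitions of $\mathbb R\times[0,1]$ into $k$ finite unions of possibly unbounded rational rectangles form a countable family. In every stratum, they approximate any measurable $k$-partition in measure. Moreover, $I_B$ is lower semicontinuous under such approximation, because it is a supremum of the continuous quantities $2\mathrm{Cov}(f,m)-\|f-Ef\|^2$.

Hence $I_k(x)$ is a countable supremum of measurable functions. Choosing the first partition that attains $(1-\epsilon)I_k(x)$ defines a measurable recoding. Letting $\epsilon\to0$ proves the formula for $V_k$.

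*Causal realization of examples.* Let $g(Z)$ be bounded and nonconstant, and let $s(Z)\le1$ be bounded away from zero. Put $m=1/2+0.4\,g/\|g\|_\infty$. Let $U\sim\mathrm{Bernoulli}(0.1)$ be independent of $Z$, and set
$$\Pr(D=1\mid Z,U=1)=s,\qquad\Pr(D=1\mid Z,U=0)=\frac{m-s/10}{0.9},\qquad Y(d)=dU\zeta,$$
where $\zeta$ is a fair sign independent of $(Z,U,D)$.

Both probabilities lie in $[0,1]$, and $E[Y(1)-Y(0)\mid U]=0$. Thus A1–A5 hold, with $\delta=0$, $\mu^D=m$, $\sigma^2=s/10$ and
$$\tau=6.25\,\|g\|_\infty^2/\mathrm{Var}(g).\tag{S.1}$$
Here $V_k/V_{\rm eff}=I/I_k$. This ratio is unchanged by affine transformations of $m$ and by rescaling $s$. We therefore specify examples through $(g,s)$ and use $g$ in place of $m$.

### S.2 Proof of Theorem 1

#### S.2.1 Upper bounds

Consider a stratum with $J\ge3$ levels of positive probability. We show that some merge of two levels loses at most $I/(J-2)$, and at most $I/(J-1)$ if $s$ is constant. Merging preserves constancy of $s$. Iterating down to $k$ levels then gives both upper bounds, because the retained fractions telescope.

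Order the levels so that $\gamma=\gamma_{c_0}$ is nondecreasing. Let $e$ be the unit vector proportional to $1/s$, so that $e^\perp=\{f:Ef=0\}$. For $1\le i\le J-1$, let $u_i$ be the unit vector proportional to
$$\frac{1\{Z=i+1\}}{\nu(Z=i+1)}-\frac{1\{Z=i\}}{\nu(Z=i)}.$$
Then $\langle\gamma,u_i\rangle\ge0$, and $\langle u_i,u_j\rangle\le0$ for $i\ne j$. Since $u_i$ changes sign, we can write $\langle u_i,e\rangle=\sin\phi_i$ with $|\phi_i|<\pi/2$.

Merging levels $i$ and $i+1$ restricts the weight to $e^\perp\cap u_i^\perp$. The information lost is the squared distance from $\gamma$ to this subspace, namely $\langle\gamma,u_i\rangle^2/\cos^2\phi_i$. We may assume that the smallest loss is positive, and write it as $I/A$. Then $\langle\gamma,u_i\rangle\ge\sqrt{I/A}\cos\phi_i$ for all $i$.

For any $h$, let $w=\sum_i\langle h,u_i\rangle_+u_i$. Then $\|w\|^2\le\sum_i\langle h,u_i\rangle_+^2=\langle h,w\rangle$, and hence $\sum_i\langle h,u_i\rangle_+^2\le\|h\|^2$. Taking $h=\sqrt{A/I}\,(\cos\theta)\gamma+(\sin\theta)e$ gives
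$$\sum_{i=1}^{J-1}\{\cos(\phi_i-\theta)\}_+^2\le A\cos^2\theta+\sin^2\theta,\qquad|\theta|\le\pi/2.\tag{S.2}$$
If $s$ is constant, every $\phi_i$ vanishes, and $\theta=0$ gives $A\ge J-1$. In general there are two cases.

*Case 1: the angles span at most $\pi/2$.* They then lie in an interval $[\theta,\theta+\pi/2]\subset[-\pi/2,\pi/2]$. Adding (S.2) at its two endpoints gives $J-1\le A+1$.

*Case 2: the largest and smallest angles satisfy $\phi_+-\phi_->\pi/2$.* Then $t_+=\tan\phi_+$ and $t_-=-\tan\phi_-$ are positive, and $t_+t_->1$. Apply (S.2) at $\theta=\phi_+$ and at $\theta=\phi_-$. In each case, subtract the term equal to one and divide by $\cos^2\theta$.

A weighted average of the two inequalities gives $\sum H(\phi_i)\le A-1$, where the sum is over the other $J-3$ indices and
$$H(\phi)=\frac{t_-(\cos\phi+t_+\sin\phi)_+^2+t_+(\cos\phi-t_-\sin\phi)_+^2}{t_++t_-}.$$
On $[\phi_+-\pi/2,\phi_-+\pi/2]$ neither term is truncated, so $H=\cos^2\phi+t_+t_-\sin^2\phi\ge1$. On $[\phi_-+\pi/2,\phi_+]$ the second term vanishes and the first increases, so again $H\ge1$. The interval $[\phi_-,\phi_+-\pi/2]$ is symmetric. Therefore $J-3\le A-1$.

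In both cases $A\ge J-2$, as required.

#### S.2.2 Sharpness

Let $\epsilon\to0$. For every $y>0$,
$$\sum_{i=1}^{J-1}\min(\epsilon^i/y,\,y/\epsilon^i)\le1+J\sqrt\epsilon,\tag{S.3}$$
because at most one term exceeds $\sqrt\epsilon$.

For Statement (1), let $Z$ be uniform on $\{0,\dots,J-1\}$. Set $(g,s)=(0,1)$ at level $0$ and $(g,s)=(\epsilon^i,\epsilon^{2i})$ at level $i\ge1$. For any $c$, at most one ratio $c/\epsilon^i$ lies in $(2\epsilon,2-2\epsilon)$. Hence
$$JI\ge\min_c\sum_{i\ge1}(1-c/\epsilon^i)^2\ge(J-2)(1-2\epsilon)^2.$$

For a cell $S$ of any recoding, put $y^2=J\nu(S)$. Then $\Pr(S\mid Z=i)\le\min(1,y^2\epsilon^{-2i})$, so (S.3) gives $E[g;S]^2/\nu(S)\le\{1+o(1)\}/J$. Some cell has $\Pr(S\mid Z=0)\ge1/k$, and its term in (3) is at most $kJ\epsilon^2$ for all $c\in[0,\epsilon]$.

Take $c$ to be the smallest mean $E[g\mid S]$ among the other cells, or zero if there are none. This makes one of their terms vanish and increases none of them relative to $c=0$. Thus $JI_k\le k-2+o(1)$, which proves sharpness, including for $k=2$.

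For Statement (2), take $s=1$. Give level $i\ge1$ probability $\epsilon^{2i}$ and $g=\epsilon^{-i}$, and put the remaining mass at $g=0$. Then $I=\mathrm{Var}(g)\to J-1$. At $c=0$, every term of (3) is at most $1+o(1)$, by (S.3) with $y^2=\Pr(S)$. A cell of probability at least $1/k$ contributes at most $k(Eg)^2=o(1)$. Hence $I_k\le k-1+o(1)$. ∎

### S.3 Proof of Theorem 2

In a stratum, put $p=Em$, $v=\mathrm{Var}(m)$ and
$$t=\sup_S\frac{\mathrm{Cov}(m,1_S)^2}{\Pr(S)\{1-\Pr(S)\}}.$$
Then $0<t\le v\le p(1-p)$, and $I/I_2=v/t$ when $s$ is constant.

Let $F(u)$ be the integral over $[0,u]$ of the decreasing quantile function of $m-p$. It is the largest value of $\mathrm{Cov}(m,1_S)$ with $\Pr(S)=u$. Since $0\le m\le1$,
$$F(u)\le F_t(u):=\min\{(1-p)u,\ \sqrt{tu(1-u)},\ p(1-u)\}.$$
Both functions are concave and Lipschitz, and vanish at $0$ and $1$. Integration by parts gives
$$\int_0^1(F_t'^2-F'^2)\,du=\int(F_t-F)\,d(-F_t'-F')\ge0.$$

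The square-root branch of $F_t$ is active between $u_0=t/\{t+(1-p)^2\}$ and $u_1=p^2/(t+p^2)$. Since $v=\int F'^2$, we obtain
$$v\le t(1-u_0)+tu_1+t\int_{u_0}^{u_1}\left\{\frac1{4u(1-u)}-1\right\}du=t\left\{1+\frac12\log\frac{p(1-p)}t\right\}.\tag{S.4}$$
Equivalently, $v/t-\frac12\log(v/t)\le1+\log(1/R)$. Thus $v/t\le\kappa(R)\le\kappa(r)$.

For equality, let $Z$ be uniform on $(0,1)$ and $m=p+F_t'(Z)\in[0,1]$. Let $Y(0)=Y(1)$ be an independent fair coin. Then $F=F_t$, the supremum over $S$ equals $t$, and (S.4) is an equality. As $t$ ranges over $(0,p(1-p)]$, so does the right side of (S.4). Every $R\in(0,1]$ therefore occurs. ∎

### S.4 Proof of Lemma 1

Put $j=k-1$ and $M=1/\inf s$, so that $|\gamma_c|\le M$ for $c\in[0,1]$. For a finite nonempty set $C\subset[-M,M]$, let
$$\mathcal D_c(C)=E[s\,d(\gamma_c,C)^2],$$
where $d$ denotes distance. Let $\mathcal D_c^*$ be the minimum over sets of at most $j$ points, and call the minimizers *optimal*. These sets form a compact space under the Hausdorff metric, and $\mathcal D_c(C)$ is jointly continuous. By (4), it suffices to find $c$ and a mean-zero $f$ with at most $j+1$ values such that $\|\gamma_c-f\|^2\le\mathcal D_c^*$.

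*Step 1: reduction to a path.* Round $\gamma_c$ to its nearest point in $C$. Let $e_-(c,C)\le e_+(c,C)$ be the means obtained by breaking ties downward and upward. Limits of nearest points are nearest points, so Fatou's lemma shows that $e_-$ is lower semicontinuous and $e_+$ is upper semicontinuous. If $e_-\le0\le e_+$, breaking ties with $W$ yields a mean-zero $f$ with values in $C$ and $\|\gamma_c-f\|^2=\mathcal D_c(C)$.

Consider the values $c\in[0,1]$ that have an optimal set with $e_+\ge0$, and those that have an optimal set with $e_-\le0$. These two sets are closed and cover $[0,1]$. The first contains $0$ because $\gamma_0\ge0$, and the second contains $1$ because $\gamma_1\le0$. They therefore share a point $c$, which we now fix.

Steps 2 and 3 show that any two optimal sets are joined by a continuous path of sets with at most $j+1$ points, along which $\mathcal D_c\le\mathcal D_c^*$. Apply this to the two optimal sets just found. The closed conditions $e_+\ge0$ and $e_-\le0$ cover the path, and each holds at one endpoint. Both must then hold at some point, which proves the lemma.

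*Step 2: interlacing sets.* List two optimal sets as nondecreasing sequences $x,y$ of length $j$, repeating entries if necessary. Suppose first that $x_1\le y_1\le x_2\le\dots\le x_j\le y_j$. Define
$$C_i(z)=\{x_1,\dots,x_i,z,y_{i+1},\dots,y_j\}.$$
In $C_j$, move $z$ from $x_j$ to $y_j$. For $i=j-1,\dots,1$, move $z$ in $C_i$ from $x_{i+1}$ to $y_i$. Finally, in $C_0$, move $z$ from $x_1$ to $y_1$. These stages form a continuous path from $x$ to $y$. In the first and last stages the set contains $x$ or $y$, so $\mathcal D_c\le\mathcal D_c^*$.

For an intermediate stage, put $C'=\{y_1,\dots,y_i,x_{i+1},\dots,x_j\}$. We claim that, for all real $u$,
$$d(u,C_i(z))^2+d(u,C')^2\le d(u,x)^2+d(u,y)^2.$$
The midpoints of consecutive entries of $x$ do not exceed those of $y$, so $u$ has nearest entries $x_a,y_b$ with $b\le a$. If $a\le i$ or $b>i$, one of these belongs to $C_i(z)$ and the other to $C'$. Otherwise both belong to $C'$, and $y_b\le z\le x_a$. In that case $d(u,C')$ is at most the smaller of the two distances, and $|u-z|$ is at most the larger. This proves the claim.

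Since $\mathcal D_c(C')\ge\mathcal D_c^*$, integrating the claim gives $\mathcal D_c(C_i(z))\le\mathcal D_c^*$.

*Step 3: general sets.* We use a form of the Monge property of scalar quantization (Wu, 1991). For nondecreasing sequences of equal length, possibly padded with infinite entries, the coordinatewise minimum and maximum satisfy
$$d(u,x\wedge y)^2+d(u,x\vee y)^2\le d(u,x)^2+d(u,y)^2.\tag{S.5}$$
To verify this, let $x_a,y_b$ be nearest entries, and suppose by symmetry that $x_a\le y_b$. If $a>b$, then $(x\wedge y)_a=x_a$ and $(x\vee y)_b=y_b$. If $a\le b$, then $(x\wedge y)_b$ and $(x\vee y)_a$ both lie in $[x_a,y_b]$, and the nearer of $x_a,y_b$ belongs to one of the two new sequences. In either case (S.5) follows.

If $x$ and $y$ are optimal, (S.5) shows that $x\wedge y$ is optimal. It is therefore enough to treat $x\le y$. Apply (S.5) to $(x_1,\dots,x_j,\infty)$ and $(-\infty,y_1,\dots,y_j)$. Their minimum and maximum each have $j$ finite entries, so both are optimal.

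In particular, the sequence $x_i'=\min(x_{i+1},y_i)$, with $x_{j+1}=\infty$, is optimal. It interlaces with $x$ and satisfies $x'\le y$. Repeating this operation $j$ times reaches $y$, and Step 2 connects consecutive sequences. ∎

### S.5 Proof of Theorem 3

#### S.5.1 A randomly shifted grid

Geometric thresholds also underlie the bounds of Bhatt et al. (2021) and Pensia et al. (2024). A random shift gives the exact constant that we need.

**Lemma S.1.** *Let $\|\gamma\|=1$, $0<\alpha<\beta$, $0<\epsilon<1$, $j\ge1$ and $\ell=\log(\beta/\alpha)/j$. There is a function $f$ with at most $j$ nonzero values, vanishing where $|\gamma|<\alpha$, such that $\|\gamma-f\|\le1$ and*
$$1-\|\gamma-f\|^2\ge\lambda(\ell)\,E[s\gamma^2;\ \alpha/\epsilon\le|\gamma|\le\beta]-4\epsilon.$$

*Proof.* Let $\omega$ be uniform on $[0,2\ell)$. Use the grid $\alpha e^{\omega+2\ell\mathbb Z}$ where $\gamma>0$, and the grid $\alpha e^{\omega-j\ell+2\ell\mathbb Z}$ where $\gamma<0$. Almost surely, the two grids have $j$ points in $[\alpha,\beta]$ in total.

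Where $0<|\gamma|\le\beta$, let $\theta$ be the largest point of the relevant grid not exceeding $|\gamma|$. Put $a=2/(1+e^{-2\ell})$. Set $f=\mathrm{sign}(\gamma)\,a\theta$ if $\theta\ge\alpha$, and $f=0$ in all other cases.

The quantity $2a\theta|\gamma|-a^2\theta^2$ lies in $[0,4\theta|\gamma|]$, so $2f\gamma-f^2\ge0$ everywhere. Since $\log(|\gamma|/\theta)$ is uniform on $[0,2\ell)$, the average of that quantity over $\omega$ is
$$\frac{\gamma^2}{2\ell}\int_0^{2\ell}(2ae^{-u}-a^2e^{-2u})\,du=\lambda(\ell)\gamma^2.$$
Discarding the values $\theta<\alpha$ costs at most $4\alpha|\gamma|$, which is at most $4\epsilon\gamma^2$ where $|\gamma|\ge\alpha/\epsilon$. Integrate with respect to $\nu$, and choose $\omega$ attaining at least the average. ∎

#### S.5.2 Upper bounds

In a stratum, rescale so that $1/\Lambda\le s\le1$. Take $c$ from Lemma 1 if $k\ge3$, and take $c=c_0$ if $k=2$. Put
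$$\gamma=\gamma_c/\|\gamma_c\|,\qquad\iota=I_k/\|\gamma_c\|^2\le I_k/I\le1.$$
Since $\|\gamma_c\|^2\ge\mathrm{Var}(m)\ge1/T$, we have $|\gamma|\le\Lambda\sqrt T$. By (4),
$$\iota\ge1-\|\gamma-f\|^2\tag{S.6}$$
for every mean-zero $f$ with at most $k$ values. If $k\ge3$, Lemma 1 extends (S.6) to every $f$ with at most $k-1$ values.

For Statement (1), apply Lemma S.1 with $(\alpha,\beta,j)=(\epsilon^2,\Lambda\sqrt T,k-2)$, and use $E[s\gamma^2;|\gamma|<\epsilon]\le\epsilon^2$.

For Statement (2), it suffices to consider sequences along which $k\to\infty$ or $k$ is fixed. Put $L=\log(\Lambda\sqrt T)$ if $k\ge3$, and $L=\ell_2$ if $k=2$. Then $L\to\infty$. Take $\epsilon=L^{-2}$. We use three facts: $1/\lambda(\ell)\le1+\ell$, the function $\lambda(\ell)$ decreases, and $\ell\lambda(\ell)$ increases. The last two imply $\lambda(\ell')\sim\lambda(\ell)$ whenever $\ell'\sim\ell$.

*Diverging $k$.* The argument of $\lambda$ in Statement (1) is asymptotic to $\ell_k\le L$, and $\epsilon=o\{\lambda(\ell_k)\}$. This gives the upper bound.

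*Fixed $k$: large weights.* Let $w=E[s\gamma^2;|\gamma|\ge\Lambda/\epsilon^2]$ and $H=\{|\gamma|\ge\Lambda/\epsilon\}$. Any $f$ supported on $H$ satisfies
$$(Ef)^2\le\|f\|^2E[1/s;H]\le\|f\|^2\Lambda^2\nu(H)\le\epsilon^2\|f\|^2.\tag{S.7}$$
Apply Lemma S.1 with $(\alpha,\beta,j)=(\Lambda/\epsilon,\Lambda\sqrt T/\epsilon,k-1)$. The resulting $f$ is supported on $H$ and has $\|f\|\le2$. By (S.7), centering it changes $\|\gamma-f\|$ by at most $2\epsilon$. Applying (S.6) to $f-Ef$ gives
$$w\le\left\{1+\frac{\log T}{2(k-1)}\right\}(\iota+12\epsilon).\tag{S.8}$$

*Fixed $k\ge3$: remaining weights.* Lemma S.1 with $(\alpha,\beta,j)=(\epsilon^2,\Lambda/\epsilon^2,k-2)$ gives
$$1-w-\epsilon^2\le\left\{1+\frac{\log(\Lambda/\epsilon^4)}{k-2}\right\}(\iota+4\epsilon).$$
Adding (S.8) yields $1-o(1)\le\{\ell_k+O(\log L)\}\iota$. Since $\ell_k\ge L/(k-1)$, this is the required bound.

*The case $k=2$: remaining weights.* Put $\gamma'=\gamma1\{|\gamma|<\Lambda/\epsilon^2\}$, so that $\|\gamma'\|^2=1-w$. Since $E\gamma=0$, applying (S.7) to $\gamma-\gamma'$ gives $|E\gamma'|\le\epsilon$. Optimizing (S.6) over multiples of $1_S-\Pr(S)$ gives
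$$|\langle1_S-\Pr(S),\gamma\rangle|\le\sqrt\iota\,\{\sqrt{\nu(S)}+\Pr(S)\sqrt{Es}\}.$$
Integrating over the level sets $S_t^\pm=\{\pm\gamma'>t\}$, we obtain
$$1-w-\epsilon\le\langle\gamma'-E\gamma',\gamma\rangle\le\sqrt\iota\left\{\sum_\pm\int_0^{\Lambda/\epsilon^2}\sqrt{\nu(S_t^\pm)}\,dt+\sqrt{Es}\,E|\gamma'|\right\}.$$

The range $t\le\epsilon$ contributes at most $2\epsilon$ to the sum. Because $\sum_\pm\int2t\,\nu(S_t^\pm)\,dt=1-w$, the Cauchy–Schwarz inequality bounds the rest of the sum by $\{(1-w)\log(\Lambda/\epsilon^3)\}^{1/2}$. Also $(E|\gamma'|)^2\le(1-w)E[1/s]$, and the Kantorovich inequality gives $E[s]E[1/s]\le\Lambda/4+1$. Hence
$$1-w-3\epsilon\le\sqrt{\iota K(1-w)},\qquad K=\left\{\sqrt{\Lambda/4+1}+\sqrt{\log(\Lambda/\epsilon^3)}\right\}^2.$$
It follows that $1-w\le K\iota+6\epsilon$. Since $\Lambda\le4L$, we have $K=\Lambda/4+o(L)$. Adding (S.8) gives $1-o(1)\le\{1+o(1)\}\ell_2\,\iota$.

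#### S.5.3 Lower bounds

Keep $L$ as above, put $\eta=1/L$, and now write $\gamma=g/s$. A positive or negative *piece* with coefficient $A$ and range $[\alpha,\beta]$ is a set of instrument values on which $\gamma$ has that sign, $|\gamma|\in[\alpha,\beta]$, and the $\nu$-density of $\gamma$ is $A/(2|\gamma|^3)$. Its probability law is $d\nu/s$. For one piece,
$$E[s\gamma^2;\text{piece}]=\frac A2\log\frac\beta\alpha,\qquad E[|g|;\text{piece}]\le\frac A{2\alpha},\qquad\nu(\text{piece})\le\frac A{4\alpha^2}.$$
For any event $S$,
$$E[|g|;S\cap\text{piece}]\le\int_0^\infty\min\{\nu(S),A/(4t^2)\}\,dt=\sqrt{A\nu(S)}.\tag{S.9}$$
Pieces with an empty range are omitted below.

**Example for $k=2$.** Take a positive and a negative piece with $A=1$, $s=1/\Lambda$ and range $[\Lambda L^3,\Lambda\sqrt T/8]$. Together they have probability $o(1)$ and contribute at most $L^{-3}$ to $E|g|$. Divide the remaining probability in proportions $1/2,1/4,1/4$ among
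$$(g,s)=(0,1),\qquad(2^{-1/2},1/\Lambda),\qquad(-2^{-1/2},1/\Lambda).$$
By (S.1), $\tau\le T$ for large $L$. By symmetry $Eg=E\gamma=0$, so $I=E[s\gamma^2]=\{1-o(1)\}\ell_2$.

A split with $u=\Pr(S)\le1/2$ has information $E[g;S]^2/\|1_S-u\|^2$. If $u\ge L^{-2}$, then
$$|E[g;S]|\le u(2^{-1/2}+\eta),\qquad\|1_S-u\|^2\ge u^2\{1/2-o(1)\}.$$
If $u<L^{-2}$, then $u\le\{u\Lambda\nu(S)\}^{1/2}=o(1)\sqrt{\nu(S)}$. The two pieces have opposite signs, so (S.9) gives
$$|E[g;S]|\le\{1+o(1)\}\sqrt{\nu(S)},\qquad\|1_S-u\|^2\ge(1-u)^2\nu(S).$$
In both cases the information is at most $1+o(1)$, as required.

**Example for $k\ge3$.** Put $A_1=1/(k-2)$ and $A_2=1/(k-1)$. The law has four parts.

1. Two *inner* pieces have coefficient $A_1$ and range $[\eta^{-7},\Lambda\eta^2]$. On the positive piece $g=\eta$, and on the negative piece $g=-\eta^2$. On both, $s=g/\gamma$.
2. An atom of probability $1/4$ has $(g,s)=(0,\eta^6)$.
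3. Two *outer* pieces of opposite signs have coefficient $A_2$, range $[\Lambda\eta^{-7},\Lambda\eta\sqrt T/4]$ and $s=1/\Lambda$.
4. The remaining probability is divided equally between $(g,s)=(\pm\eta,1)$.

Omit Parts 1 and 2 if $\Lambda\le\eta^{-9}$. Then $1/\Lambda\le s\le1$ throughout. The inner pieces have probability at most $\eta^5$ and contribute at most $\eta^7$ to $E|g|$. The corresponding bounds for the outer pieces are $\eta^{14}/\Lambda$ and $\eta^7/\Lambda$. Part 4 therefore has probability at least $1/2$ for large $L$. Thus $\mathrm{Var}(g)\ge\eta^2/2$ and $\|g\|_\infty\le\eta\sqrt T/4$, and (S.1) gives $\tau\le T$.

Only the inner pieces contribute to $E\gamma$. When they are present, $|E\gamma|\le A_1\eta^{-3}/2$ and $E[1/s]\ge\eta^{-6}/4$. Hence, uniformly in $k$,
$$I=E[s\gamma^2]-\frac{(E\gamma)^2}{E[1/s]}\ge\ell_k-A_1\,O(\log L)=\{1-o(1)\}\ell_k.$$
It remains to bound $I_k$.

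*Diverging $k$.* If $\ell_k\to0$, the trivial bound $\Pi_k\ge1$ suffices. We may therefore assume that $\ell_k$ is bounded away from zero.

Drop the constraint $Ef=0$ in (4), with $c=0$. For given values, the best $f$ rounds $\gamma$ to the nearest one. This cuts the pieces, whose signed ranges are disjoint, into at most $k+3$ intervals. An interval $S$ with $|\gamma|\in[\theta,\theta e^h]$ contributes at most
$$E[g;S]^2/\nu(S)=A\tanh(h/2).$$
The lengths $h$ sum to at most $2L$, and Parts 2 and 4 contribute at most $\eta^2$. By concavity of $\tanh$,
$$I_k\le\eta^2+\frac{k+3}{k-2}\tanh\frac L{k+3}\le\{1+o(1)\}\tanh\ell_k.$$

*Fixed $k$.* We show that $I_B\le1+o(1)$, uniformly over recodings. Call a cell $S$ *large* if $\nu(S)\ge\eta^{12}$, *small* if $\nu(S)<\eta^{12}/\Lambda^2$, and *medium* otherwise. At least one cell is large. Put $x_S(c)=E[g-c;S]/\sqrt{\nu(S)}$, so that $I_B=\min_c\sum_Sx_S(c)^2$.

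Parts 2 and 4 contribute at most $\eta$ to $|x_S(0)|$. The outer pieces contribute at most $\eta$ unless $S$ is small. The inner pieces contribute at most $\eta$ if $S$ is large, and at most $\Lambda\eta^2\sqrt{\nu(S)}\le\eta$ if $S$ is small. With (S.9), this gives
$$x_S(0)^2\le o(1)+\begin{cases}0,&S\text{ large},\\A_1,&S\text{ medium},\\A_2,&S\text{ small}.\end{cases}$$
Since $A_2\le A_1$ and $(k-2)A_1=(k-1)A_2=1$, the choice $c=0$ suffices if two cells are large or no cell is medium.

Suppose instead that exactly one cell is large and at least one is medium. Let $|c|\le\eta$. The large cell has $\nu(S)\ge1/2-k\eta^{12}$, and a small cell has $\Pr(S)\le\Lambda\nu(S)\le\eta^6\sqrt{\nu(S)}$. For these cells, $x_S(c)=x_S(0)+o(1)$.

For a medium cell, Parts 2 and 4 contribute at most $\eta^{-6}\sqrt{\nu(S)}\le1$ to $\Pr(S)/\sqrt{\nu(S)}$, and Part 3 contributes at most $\eta^8$. Thus $x_S(c)=y_S(c)+o(1)$, where
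$$y_S(c)=a_S(1-c/\eta)-b_S(1+c/\eta^2).$$
Here $a_S$ and $b_S$ are the values of $E[|g|;S\cap\text{piece}]/\sqrt{\nu(S)}$ for the positive and negative inner pieces. Both lie in $[0,\sqrt{A_1}]$ by (S.9).

Each $y_S$ is nonincreasing, with $y_S(-\eta^2)=a_S(1+\eta)\ge0\ge y_S(\eta)$. Let $c$ be the first point of $[-\eta^2,\eta]$ at which some $y_S$ vanishes. At this $c$, the large cell and one medium cell contribute $o(1)$, and every other cell contributes at most $A_1+o(1)$. Hence $I_B\le(k-2)A_1+o(1)=1+o(1)$. ∎

### S.6 Proof of Theorem 4

Let $t(X)$ be as in Section S.3. Inequality (S.4) involves only the first stage, so it holds without homoskedasticity. Since $R^2\ge4/\tau$ and $\kappa(r)\le2+2\log(1/r)$, it gives $1/t\le\tau(2+\log\tau)$. By (3), $I_2\ge t/\sup\sigma^2$. Statement (1) follows.

For Statement (2), let $X\sim G$. In stratum $x$, use the extremal first stage of Section S.3 with $p=1/2$ and $v=1/x$. Equality in (S.4) gives $1/t(x)\ge\frac12x\log x$, so $E[1/t(X)]=\infty$. Put $\xi=m-1/2$. By (1), the estimator $n^{-1}\sum_i\tau(X_i)\xi_iY_i$ is unbiased on $\mathcal Q$, and its variance is at most $E\tau/n$.

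For a function $\delta(X)$ with $|\delta|\le1/4$, let $U$ be a fair sign independent of $(Z,X)$, and set
$$\Pr(D=1\mid Z,X,U)=m-4U\delta m(1-m),$$
$$\Pr\{Y(d)=1\mid X,U\}=\tfrac12+\delta(d-\tfrac12)+\tfrac14U.$$
Draw the potential outcomes independently of $(Z,D)$ given $(X,U)$. This defines a model $P_\delta\in\mathcal Q$ with $\Delta=E\delta(X)$. Since $E[U\mid D,Z,X]=-4\delta(D-m)$, we have $\Pr(Y=1\mid D,Z,X)=1/2+\delta\xi$.

Condition on the earlier recoded records and on the auxiliary randomness. The likelihood ratio of the next recoded record, relative to $P_0$, is
$$1+2(2Y-1)\,\delta(X)\,E_0[\xi\mid Y,D,B,X].$$
Given $X$, the triple $(Y,D,B)$ has at most $4k$ cells, and each cell $S$ satisfies $E[\xi;S]^2/\Pr(S)\le t(X)$. The second moment of this likelihood ratio is therefore at most $1+16kE[\delta^2t]$.

Fix $M>0$, and put $h=\min(1/t,M)$ and $\delta=h/\sqrt{nEh}$. For large $n$, we have $|\delta|\le1/4$, $E[\delta^2t]\le1/n$ and $n\Delta^2=Eh$. By iterated conditioning, the likelihood ratio of all $n$ records has second moment at most $e^{16k}$.

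If an estimator has mean squared error at most $\rho$ under both $P_0$ and $P_\delta$, the Cauchy–Schwarz inequality gives
$$|\Delta|\le|E_\delta(\widehat\Delta-\Delta)|+|E_\delta\widehat\Delta|\le(1+e^{8k})\sqrt\rho.$$
Thus the lower limit of the scaled minimax risk is at least $Eh/(1+e^{8k})^2$. This tends to infinity as $M\to\infty$. ∎

## References

Abelson, R. P. and Tukey, J. W. (1963). Efficient utilization of non-numerical information in quantitative analysis: General theory and the case of simple order. *Annals of Mathematical Statistics*, 34:1347–1369.

Aggarwal, A., Schieber, B., and Tokuyama, T. (1994). Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete & Computational Geometry*, 12:263–280.

Bartlett, M. S. (1949). Fitting a straight line when both variables are subject to error. *Biometrics*, 5:207–212.

Bath, W. G. and VandeLinde, V. D. (1982). Robust memoryless quantization for minimum signal distortion. *IEEE Transactions on Information Theory*, 28:296–306.

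Bhatt, A., Nazer, B., Ordentlich, O., and Polyanskiy, Y. (2021). Information-distilling quantizers. *IEEE Transactions on Information Theory*, 67:2472–2487.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika*, 62:121–128.

Chen, S., Zhang, P., and Cui, Y. (2025). Identification and debiased learning of causal effects with general instrumental variables. arXiv:2510.20404.

Cox, D. R. (1957). Note on grouping. *Journal of the American Statistical Association*, 52:543–547.

Dong, M., Liu, L., Tang, D., Liu, G., Xu, W., and Wang, L. (2025). Average treatment effect estimation with non-binary instrumental variables. arXiv:2510.14368.

Gelman, A. and Park, D. K. (2009). Splitting a predictor at the upper quarter or third and the lower quarter or third. *The American Statistician*, 63:1–8.

Pensia, A., Jog, V., and Loh, P.-L. (2024). Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory*, 70:389–424.

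Wald, A. (1940). The fitting of straight lines if both variables are subject to error. *Annals of Mathematical Statistics*, 11:284–300.

Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *Journal of the Royal Statistical Society Series B*, 80:531–550.

Wu, X. (1991). Optimal quantization by matrix searching. *Journal of Algorithms*, 12:663–673.
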